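# A Short Proof of the Threshold Form of Bayes-Optimal Fair Classifiers with Multiple Sensitive Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Huang and Chang (2025) describe the Bayes-optimal classifier under *mean difference* and *mean ratio* fairness constraints as an instance-dependent threshold rule. Their argument appeals to strong duality for an infinite-dimensional linear program. We give a short, self-contained proof that treats both measures and four fairness notions at once. After the classifier is centered at a fair coin and one point per group is added to the feature space, fairness becomes orthogonality to a finite-dimensional subspace. The optimal classifier then follows the sign of the residual of a best $L^1$ approximation, and an induction on dimension resolves the ties. The only analytic tools are compactness in finite dimensions and dominated convergence. The proof also establishes that an optimal classifier exists, with no continuity or feasibility assumption.

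## 1 Introduction

Classifiers that inform decisions about people are often required to behave similarly across social groups. Common requirements compare selection rates, true or false positive rates, or error rates. Exact equality can be costly, so one usually bounds the difference or the ratio between each group's rate and the population's rate. The classifier of least risk under such bounds is the benchmark for any fair learning method.

Menon and Williamson (2018) described this classifier for one binary sensitive feature. Yang, Huang and Chang (2025, Theorems 1 and 2) extended the description to multiple sensitive features: the class probability is compared with a threshold that is shifted by a weighted sum of group membership probabilities.

It is easy to see that a Lagrangian is minimized by a threshold rule. The difficulty is to show that suitable multipliers exist, and that one of the corresponding threshold rules is both fair and optimal. Table 1 lists how earlier arguments handle this step, and Appendix A gives further discussion.

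| Reference | Main tool | Restriction |
|---|---|---|
| Generalized Neyman–Pearson lemma (Lehmann and Romano, 2005) | Weak compactness, supporting hyperplane | Multipliers obtained for equality constraints at an interior point |
| Menon and Williamson (2018) | Linear programming duality | Duality step given for finite feature spaces |
| Xian and Zhao (2024) | Infinite-dimensional linear programming duality | No ties |
| Yang et al. (2025) | Infinite-dimensional linear programming duality | Feasibility and attainment of optima assumed |
| Zhang et al. (2026) | Lagrangian dual, then verification of a zero gap | Difference constraints with positive tolerance |
| This paper | One induction on dimension | None of the above |

*Table 1: Routes to the threshold form.*

Our contributions are the following.

- We show that mean difference and mean ratio constraints are the same symmetric constraint with different constants. One calculation covers all eight combinations of measure and notion.
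- We prove the characterization without invoking a duality, minimax, separation or weak compactness theorem. There is no case analysis of active constraints, and exact fairness needs no separate treatment.
- The same argument proves existence and determines which tie-breaking rules are optimal. The tie-breaking probability must be allowed to depend on the instance, since the statement is false if it is read as a single constant (Remark 1).

## 2 Background and Notation

### 2.1 Binary Classification

Let $X$ take values in an arbitrary measurable space $\mathcal X$, let $Y\in\{0,1\}$, and put $\eta(x)=P(Y=1\mid X=x)$. A *classifier* is a measurable function $f:\mathcal X\to[0,1]$. Its prediction $\hat Y_f$ equals $1$ with probability $f(X)$, using independent randomness. For $c\in[0,1]$, its cost-sensitive risk is
$$R(f)=(1-c)\,P(\hat Y_f=0,Y=1)+c\,P(\hat Y_f=1,Y=0).$$
We write $R(\tfrac12)$ for the risk of the fair coin $f\equiv\tfrac12$, and $\mathbb E[v]$ for $\mathbb E[v(X)]$.

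### 2.2 Fairness-Aware Learning in Binary Classification

A variable $S\in[M]=\{1,\dots,M\}$ records the joint value of all sensitive features. Let $E_{y,m}=\{Y=y,S=m\}$ and
$$\gamma_m^y(x)=\frac{P(E_{y,m}\mid X=x)}{P(E_{y,m})}.$$
As in Yang et al. (2025), this notation presupposes $P(E_{y,m})>0$.

A fairness notion specifies an outcome $G_f$ and a conditioning event $C$, as in Table 2. It compares the rates
$$q(f)=P(G_f\mid C),\qquad q_m(f)=P(G_f\mid C,\,S=m).$$

| Notion | $G_f$ | $C$ | $a_m$ | $b_m^y$ |
|---|---|---|---|---|
| Demographic Parity (DP) | $\hat Y_f=1$ | sure event | $P(S=m)$ | $P(Y=y\mid S=m)$ |
| Equal Opportunity (EO) | $\hat Y_f=1$ | $Y=1$ | $P(S=m\mid Y=1)$ | $y$ |
| Predictive Equality (PE) | $\hat Y_f=1$ | $Y=0$ | $P(S=m\mid Y=0)$ | $1-y$ |
| Accuracy Parity (AP) | $\hat Y_f\ne Y$ | sure event | $P(S=m)$ | $(1-2y)P(Y=y\mid S=m)$ |

*Table 2: The four notions, with the coefficients of Yang et al. (2025).*

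Put $\sigma_y=1-2y$ for AP and $\sigma_y=1$ otherwise. Then every row of Table 2 reads
$$a_m=P(S=m\mid C),\qquad b_m^y=\sigma_y\,P(Y=y\mid C,\,S=m).\tag{1}$$

## 3 General Approximate Fairness Measures

Fix a notion and a tolerance $\delta\in[0,1]$. Both measures constrain a classifier together with its complement.

**Definition 1 (Mean Difference).** $\mathrm{MD}(f)\le\delta$ means that $q(\tilde f)-q_m(\tilde f)\le\delta$ for all $m\in[M]$ and $\tilde f\in\{f,1-f\}$.

**Definition 2 (Mean Ratio).** $\mathrm{MR}(f)\ge\delta$ means that $\delta\,q(\tilde f)-q_m(\tilde f)\le0$ for all $m\in[M]$ and $\tilde f\in\{f,1-f\}$.

Definition 2 is the condition $q_m/q\ge\delta$ with the denominator cleared, which is also how Yang et al. (2025) use it.

We call $f$ *fair* if it satisfies the chosen constraint. To treat the two constraints together, set
$$(\theta,\kappa)=\begin{cases}(1,\;2\delta)&\text{for MD},\\ (\delta,\;1-\delta)&\text{for MR},\end{cases}$$
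and define the bounded functions
$$\phi_m=\sum_{y\in\{0,1\}}b_m^y\gamma_m^y,\qquad w_m=\phi_m-\theta\sum_{j=1}^M a_j\phi_j .$$

Lemma 1 describes the problem in coordinates centered at the fair coin. The proofs are in Appendix C.

**Lemma 1.** *Let $f$ be a classifier and $g=2f-1$. Then*
$$R(f)=R(\tfrac12)-\tfrac12\mathbb E[g\,(\eta-c)],$$
*and $f$ is fair if and only if $|\mathbb E[g\,w_m]|\le\kappa$ for all $m\in[M]$.*

## 4 Bayes-Optimal Fair Classifiers

A *Bayes-optimal fair classifier* is a fair classifier of least risk. For $\lambda\in\mathbb R^M$, let $\Lambda_M=\sum_m\lambda_m$ and
$$H_\lambda=\eta-c-\sum_{m=1}^M\lambda_mw_m=\eta-c-\sum_{m=1}^M\sum_{y\in\{0,1\}}b_m^y\,(\lambda_m-\theta\Lambda_Ma_m)\,\gamma_m^y.$$
This is the function $H_B^*$ of Yang et al. (2025), from their Theorem 1 when $\theta=1$ and from their Theorem 2 when $\theta=\delta$.

**Theorem 1 (Bayes-Optimal Fair Classifier for MD and MR).** *Fix any notion in Table 2, either measure, and any $c,\delta\in[0,1]$. A Bayes-optimal fair classifier exists, and the function*
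$$\Phi(\lambda)=\mathbb E|H_\lambda|+\kappa\sum_{m=1}^M|\lambda_m|$$
*attains its minimum. For any minimizer $\lambda$, every Bayes-optimal fair classifier has the form*
$$f(x)=\mathbf 1[H_\lambda(x)>0]+\alpha(x)\,\mathbf 1[H_\lambda(x)=0]\qquad\text{for $P_X$-almost every }x,\tag{2}$$
*with $\alpha:\mathcal X\to[0,1]$ measurable. Conversely, a fair classifier of the form (2) is optimal if and only if $\lambda_m\mathbb E[(2f-1)w_m]=\kappa|\lambda_m|$ for all $m$.*

**Remark 1 (Ties).** Yang et al. (2025) call $\alpha$ an arbitrary parameter, and their proof allows any value at each tied point. Formula (2) makes this dependence on $x$ explicit.

- If $P(H_\lambda(X)=0)=0$, all rules (2) agree almost surely. Theorem 1 then shows that every choice of $\alpha$, constant or not, is fair and optimal.
- In general, every $\alpha$ minimizes their Lagrangian $R(f)-\sum_m\lambda_m(\theta q(f)-q_m(f))$. By Lemma 1 and identity (3) below, this Lagrangian is a constant minus $\mathbb E[fH_\lambda]$.
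- For the constrained problem, the dependence on $x$ cannot be removed. Appendix B.2 gives a six-point distribution for which no $\lambda$ and no constant $\alpha$ yield a Bayes-optimal fair classifier.

The theorem does not require that $S$ be observed at prediction time. If it is observed, apply the theorem to the feature $(X,S)$. Then $\gamma_m^y(x,s)=0$ for $m\ne s$, which gives Corollaries 1 and 2 of Yang et al. (2025).

**Corollary 1 (Attribute-Aware Setting).** *For classifiers $f(x,s)$, Theorem 1 holds with*
$$H_\lambda(x,s)=P(Y=1\mid X=x,S=s)-c-(\lambda_s-\theta\Lambda_Ma_s)\sum_{y\in\{0,1\}}b_s^y\,\frac{P(Y=y\mid X=x,S=s)}{P(E_{y,s})}.$$

## 5 Conclusion

Bayes-optimal fair classification under either measure reduces to an $L^1$ approximation problem with $M$ coefficients. The coefficients of a best approximation are the multipliers, and the sign of the residual is the decision. Breaking the ties is a moment problem of smaller dimension, so induction completes the classifier.

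# Appendix

## A Related Work

**Fair classification.** Threshold characterizations under several constraints appear in Chen et al. (2024) for continuously distributed scores, and in Xian and Zhao (2024) in the absence of ties. Zeng et al. (2022, 2024) use the generalized Neyman–Pearson lemma. The 2022 paper notes an obstacle for approximate fairness with many groups: one does not know in advance which constraints hold with equality. The added points in our proof act as slack variables and turn every constraint into an equality.

Apart from Yang et al. (2025), the closest statements are those of Hou and Zhang (2024, Propositions 1 and A.1) and Zhang et al. (2026, Theorem 4.2). Both allow instance-dependent tie-breaking and obtain the multipliers from a norm-penalized convex objective, so neither feature of Theorem 1 is new. Hou and Zhang also state the corresponding complementary slackness condition. Zhang et al. also observe that uniform random guessing satisfies accuracy parity.

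**Approximation and moment problems.** The statement of Lemma 2 below is classical. It belongs to the $L$-problem of moments (Kreĭn and Nudel'man, 1977), and it is usually deduced from the Hahn–Banach theorem and the duality of $L^1$ and $L^\infty$. We prove it directly. The limit in that proof is the directional derivative of the $L^1$ norm used by James (1947) and by Kripke and Rivlin (1965). Descending through successive tie sets is in the spirit of Dantzig and Wald (1951) and of Olech's (1966) lexicographic description of faces. Certifying a best approximation by an orthogonal functional is also standard (Singer, 1970).

Our contribution is the reduction of both fairness measures to this setting and the resulting elementary proof.

## B Extensions

### B.1 Independent Group Fairness and Composite Notions

The proof of Theorem 1 uses only that fairness is a finite list of inequalities $|\mathbb E[gw_m]|\le\kappa$ with integrable $w_m$. Such lists can be concatenated. For Equalized Odds, join the lists that Lemma 1 gives for EO and PE. For independent group fairness, join the lists obtained by taking each sensitive feature in turn as $S$. In both cases Theorem 1 holds with $H_\lambda=\eta-c-\sum_m\lambda_mw_m$, where the sum runs over the joined list.

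### B.2 Constant Tie-Breaking Does Not Suffice

This example supports Remark 1 and is not used in the proof of the theorem.

Let $S$ be uniform on $\{1,2,3\}$, let $P(Y=1\mid S=m)=m/4$, and let $X=(S,Y)$. Take $c=\frac12$ and impose DP under MD with $0\le\delta<\frac14$. If $e_m$ is the error rate in group $m$, then $R(f)=(e_1+e_2+e_3)/6$.

Fairness means $|q_m-q|\le\delta$ for all $m$, where $q=(q_1+q_2+q_3)/3$. Hence every fair classifier satisfies
$$e_1+e_2+e_3\ \ge\ (q_1-\tfrac14)+0+(\tfrac34-q_3)\ \ge\ \tfrac12-2\delta.$$
The first inequality is tight exactly when group 1 has no false negatives, group 2 has no errors, and group 3 has no false positives. The second is tight exactly when $q_1=q-\delta$ and $q_3=q+\delta$.

Together these conditions give $q=q_2=\frac12$ and determine a single classifier, which is fair. It is therefore the unique optimum, and it has
$$f(1,0)=\frac{1-4\delta}{3},\qquad f(3,1)=\frac{2+4\delta}{3}.$$
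These are two distinct values in $(0,1)$, whereas a rule (2) with constant $\alpha$ takes at most one such value. The example also applies to MR, because $\mathrm{MR}(f)\ge1$ is the same constraint as $\mathrm{MD}(f)\le0$.

## C Proofs

### C.1 Proof of Lemma 1

Conditioning on $X$ gives $R(f)=(1-c)\mathbb E[\eta]-\mathbb E[f\,(\eta-c)]$. Substituting $f=(1+g)/2$ proves the risk formula.

For every notion, $P(G_f\mid X,S,Y)=\frac12+\frac12\sigma_Y\,g(X)$. Also $\mathbb E[g(X)\mid E_{y,m}]=\mathbb E[g\gamma_m^y]$ by the definition of $\gamma_m^y$. Averaging over $y$ and then over $m$ with (1), we get
$$q_m(f)=\tfrac12+\tfrac12\mathbb E[g\phi_m],\qquad q(f)=\sum_j a_jq_j(f).$$
Since $\sum_ja_j=1$, it follows that
$$\theta q(f)-q_m(f)=\tfrac12\big(\theta-1-\mathbb E[gw_m]\big).\tag{3}$$
MD bounds the left side above by $\delta$, and MR bounds it above by $0$. In both cases the bound reads $-\mathbb E[gw_m]\le\kappa$. Replacing $f$ by $1-f$ replaces $g$ by $-g$ and gives $\mathbb E[gw_m]\le\kappa$. ∎

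### C.2 Helper Lemma

For a measure space $(\Omega,\mu)$, write $\|v\|=\int|v|\,d\mu$. We set $\operatorname{sgn}0=0$.

**Lemma 2.** *Let $W\subset L^1(\mu)$ be a finite-dimensional subspace, and let $L:W\to\mathbb R$ be linear with $L(v)\le\|v\|$ for all $v\in W$. Then there is a measurable $g:\Omega\to[-1,1]$ with $L(v)=\int gv\,d\mu$ for all $v\in W$.*

*Proof.* We use induction on $\dim W$. If $L=0$, which includes the case $\dim W=0$, take $g=0$.

Otherwise $L$ attains a maximum $\rho\in(0,1]$ on the compact unit sphere of $W$, say at $h$. If $g$ represents $L/\rho$, then $\rho g$ represents $L$. We may therefore assume $L(h)=\|h\|=1$.

Let $T=\{h=0\}$. For $v\in W$ and $t>0$,
$$L(v)=L(th+v)-t\le\int\big(|th+v|-|th|\big)\,d\mu.$$
The integrand is bounded in absolute value by $|v|$. It equals $|v|$ on $T$, and off $T$ it tends to $\operatorname{sgn}(h)\,v$ as $t\to\infty$. By dominated convergence,
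$$L'(v):=L(v)-\int\operatorname{sgn}(h)\,v\,d\mu\ \le\ \|v\mathbf 1_T\|.$$

Applying this to $\pm v$ shows that $L'(v)=0$ whenever $v\mathbf 1_T=0$. Thus $v\mathbf 1_T\mapsto L'(v)$ is a well-defined linear functional on $\{v\mathbf 1_T:v\in W\}$, and it satisfies the hypothesis of the lemma. This space has smaller dimension than $W$, because $h\neq0$ and $h\mathbf 1_T=0$.

By induction, $L'(v)=\int g'v\mathbf 1_T\,d\mu$ for some measurable $g'$ with $|g'|\le1$. Take $g=\operatorname{sgn}(h)+g'\mathbf 1_T$. ∎

### C.3 Proof of Theorem 1

**Step 1: Fairness is orthogonality.** Form $\Omega$ by adding new points $o_1,\dots,o_M$ to $\mathcal X$. Let $\mu$ equal $P_X$ on $\mathcal X$ and give mass $\kappa\ge 0$ to each new point. Extend $u=\eta-c$ and $w_m$ to $\Omega$ by
$$u(o_j)=0,\qquad w_m(o_j)=\mathbf 1[j=m],$$
and let $V=\operatorname{span}(w_1,\dots,w_M)\subset L^1(\mu)$.

Call a measurable $g:\Omega\to[-1,1]$ *admissible* if $\int gv\,d\mu=0$ for all $v\in V$, that is, if
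$$\mathbb E[gw_m]+\kappa\,g(o_m)=0\qquad\text{for all }m.\tag{4}$$
The values $g(o_m)\in[-1,1]$ can be chosen to satisfy (4) exactly when $|\mathbb E[gw_m]|\le\kappa$ for all $m$. So by Lemma 1, $f$ is fair if and only if $2f-1$ has an admissible extension.

**Step 2: A best approximation bounds the risk.** By construction, $\Phi(\lambda)=\|u-\sum_m\lambda_mw_m\|$. A finite-dimensional subspace contains a nearest point to $u$, so $\Phi$ attains its minimum $d=\operatorname{dist}(u,V)$.

Let $\lambda$ be any minimizer and put $H=u-\sum_m\lambda_mw_m$. Then $H=H_\lambda$ on $\mathcal X$ and $H(o_m)=-\lambda_m$. If $f$ is fair and $g$ is an admissible extension of $2f-1$, then
$$2\big(R(\tfrac12)-R(f)\big)=\int gu\,d\mu=\int gH\,d\mu\le\int|H|\,d\mu=d,\tag{5}$$
with equality if and only if $gH=|H|$ holds $\mu$-almost everywhere.

**Step 3: The bound is attained.** On $W=\mathbb Ru+V$, define $L(tu+v)=td$ for $t\in\mathbb R$ and $v\in V$. This is well defined: either $u\notin V$ and $t$ is unique, or $u\in V$ and $d=0$. Moreover,
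$$L(tu+v)\le|t|\,d\le\|tu+v\|.$$
Lemma 2 therefore gives an admissible $g$ with $\int gu\,d\mu=d$. The classifier $f=(1+g)/2$ on $\mathcal X$ is fair and attains equality in (5).

Hence Bayes-optimal fair classifiers exist, and they are exactly the fair classifiers for which $gH=|H|$ holds $\mu$-almost everywhere. On $\mathcal X$, this condition says that almost everywhere $f=1$ where $H_\lambda>0$ and $f=0$ where $H_\lambda<0$, which is (2). At the point $o_m$ of mass $\kappa$, it says that $-\kappa\,g(o_m)\lambda_m=\kappa|\lambda_m|$. By (4), this is $\lambda_m\mathbb E[(2f-1)w_m]=\kappa|\lambda_m|$. ∎
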